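\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\trans}{^{\mathsf{T}}}

\title{\bf An elementary proof that distance covariance optimal weights induce independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weights can remove confounding of a continuous treatment by making the treatment independent of the covariates. Huling, Greifer, and Chen proposed weights that minimize a distance covariance criterion. Their main theorem states that, under finite first moments, the weighted joint distribution of covariates and treatment converges almost surely to the product of the marginals. In this paper we give a short, self-contained proof. Its only probabilistic input is the strong law of large numbers for scalar averages. The key step is an explicit envelope, which lets dominated convergence show that the criterion vanishes asymptotically at the true density ratio weights. The proof also covers the penalized weights, without the second moment condition on the density ratio that was originally imposed, and it corrects an inequality used in the original argument.
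\end{abstract}

\section{Introduction}
\label{sec:intro}

In an observational study, the dose a unit receives usually depends on covariates that also affect its outcome. Stabilized weights based on the generalized propensity score (GPS) remove this dependence in the population \citep{robins2000}, but they involve an unknown conditional density. \citet{huling2024}, henceforth HGC, instead choose weights by minimizing the sum of a weighted distance covariance and two weighted energy distances. The minimizers are called distance covariance optimal weights (DCOWs), or PDCOWs when a quadratic penalty is added. The central guarantee for the method is Theorem 3.4 of HGC: with probability one, the weighted sample converges to a population in which treatment and covariates are independent and retain their marginal distributions. (We use the numbering of the arXiv version throughout.)

The argument of HGC has several stages. A ten-term expansion, together with a result of \citet{hulingmak2024}, expresses the criterion through characteristic functions. The expected criterion at the true weights is then said to vanish, by reference to proofs in \citet{mak2018} and \citet{hulingmak2024}. An integral inequality and a subsequence argument lead from there to weak convergence. Two of the steps need repair. The left side of the integral inequality is infinite for nonuniform weights (Remark \ref{rem:infinite}). Also, the minimum of the criterion is bounded by the \emph{expected} criterion at the true weights, whereas optimality bounds it only by the realized value.

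Related theorems are known under stronger conditions. \citet[Theorem 4]{martinet2020} treats capped weights that minimize a Wasserstein or kernel distance, assuming compact support and a bounded density ratio. \citet[Corollary 1]{cheng2026} treat a two-sample version of the DCOW criterion. They first prove uniform convergence of the weights by epigraphical convergence and Sobolev embedding, working on a bounded Lipschitz domain with a class of bounded Sobolev weight functions that contains the density ratio. On unbounded domains one must deal with the singular weight function in the Fourier form of the criterion. Even for the unweighted distance covariance, the usual consistency proofs cut out the singularity and estimate the remainder \citep{szekely2007,bottcher2018}, or appeal to strong laws for $V$-statistics \citep{lyons2013,jakobsen2017}.

Our aim is to prove the full theorem of HGC without these tools. First, we recognize the centered distance matrices as Gram matrices, which gives all three terms of the criterion at once. Second, we observe that the singular weight function dominates the Cauchy density. This yields a valid form of the integral inequality, from which weak convergence follows with no passage to subsequences. Finally, we bound the integrands at the true weights by a single integrable envelope along each sample path. No truncation, $V$-statistic, or expectation of the criterion is then needed.

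Several ingredients come from earlier work. Comparison with the true weights is the strategy of HGC and of the works they build on, and the decomposition \eqref{eqn:split} below occurs in their proof of Theorem 3.2. Centered exponentials appear in \citet{szekely2007}, and the inner product view of distance covariance is developed by \citet{lyons2013} and \citet{sejdinovic2013}. The link between weighted $L^2$ distances of characteristic functions and weak convergence is known from kernel methods \citep{sriperumbudur2010}. What we add is the use of the envelope and of the Cauchy comparison, which together reduce the theorem to dominated convergence.

Section \ref{sec:setup} defines the weights, and Section \ref{sec:results} states three lemmas and the theorem. Section \ref{sec:discussion} discusses the scope of the argument. The Appendix contains the proofs.

\section{Weighting and the Dependence Criterion}
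\label{sec:setup}

\subsection{Setup and assumptions}

Let $(\bX_j,A_j)$, $j\geq1$, be independent copies of $(\bX,A)$, with covariates $\bX\in\mathcal{X}\subseteq\bbR^p$ and treatment $A\in\mathcal{A}\subseteq\bbR$. Write $F_\bX,F_A$ for the marginal distribution functions and $\varphi_\bX,\varphi_A$ for the characteristic functions. The treatment has marginal density $f_A$ and conditional density $f_{A|\bX}$, while the covariates may have discrete components. We assume \emph{positivity} throughout, in the form $f_{A|\bX}(a|\bx)>0$ on $\mathcal{X}\times\mathcal{A}$; HGC assume a positive lower bound. The stabilized GPS weight $w^*(\bx,a)=f_A(a)/f_{A|\bX}(a|\bx)$ then satisfies
\begin{equation}\label{eqn:change}
\bbE\left[w^*(\bX,A)\,g(\bX,A)\right]=\iint g(\bx,a)\dd F_\bX(\bx)\dd F_A(a)
\end{equation}
for every measurable $g$ that is bounded or nonnegative, since the conditional density cancels.

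The feasible weights form the simplex $\calW_n=\{\bw\in[0,\infty)^n:\sum_jw_j=n\}$. For $\bw\in\calW_n$, put
\[
F^n_{\bX,A,\bw}(\bx,a)=\frac1n\sum_{j=1}^nw_jI(\bX_j\leq\bx,A_j\leq a),\qquad
\varphi^n_{\bX,A,\bw}(\bt,s)=\frac1n\sum_{j=1}^nw_je^{i\bt\trans\bX_j+isA_j}.
\]
The marginals of $F^n_{\bX,A,\bw}$ are $F^n_{\bX,\bw}$ and $F^n_{A,\bw}$. The unweighted empirical marginals are $F^n_\bX$ and $F^n_A$, with characteristic functions $\varphi^n_\bX$ and $\varphi^n_A$. The Euclidean norm is $\|\cdot\|$.

\subsection{Distance covariance optimal weights}

Let $c_{k\ell}=\|\bX_k-\bX_\ell\|$ for $k,\ell\leq n$. Its double centering is $C_{k\ell}=c_{k\ell}-\bar c_{k\cdot}-\bar c_{\cdot\ell}+\bar c_{\cdot\cdot}$, where a dot denotes an unweighted average over that index. Define $D_{k\ell}$ in the same way from $d_{k\ell}=|A_k-A_\ell|$. The criterion of HGC is
\[
\calD(\bw)=\calV^2_{n,\bw}(\bX,A)+\calE(F^n_{\bX,\bw},F^n_\bX)+\calE(F^n_{A,\bw},F^n_A),
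\]
where
\begin{align*}
\calV^2_{n,\bw}(\bX,A)&=\frac1{n^2}\sum_{k,\ell}w_kw_\ell C_{k\ell}D_{k\ell},\\
\calE(F^n_{\bX,\bw},F^n_\bX)&=\frac2n\sum_kw_k\bar c_{k\cdot}-\frac1{n^2}\sum_{k,\ell}w_kw_\ell c_{k\ell}-\bar c_{\cdot\cdot},
\end{align*}
and the energy distance for $A$ has $d$ in place of $c$. Because $\sum_kw_k=n$, the last display equals $-n^{-2}\sum_{k,\ell}w_kw_\ell C_{k\ell}$. Hence
\begin{equation}\label{eqn:quadratic}
\calD(\bw)=\frac1{n^2}\sum_{k,\ell}w_kw_\ell\left(C_{k\ell}D_{k\ell}-C_{k\ell}-D_{k\ell}\right),\qquad \bw\in\calW_n.
\end{equation}
For a constant $\lambda\geq0$, let
\begin{equation}\label{eqn:weights}
\widehat\bw_n\in\argmin_{\bw\in\calW_n}\Big\{\calD(\bw)+\frac{\lambda}{n^2}\sum_{j=1}^nw_j^2\Big\}.
\end{equation}
A minimizer exists by compactness. The DCOWs are the case $\lambda=0$, and the PDCOWs are the case $\lambda>0$.

\section{Controlling Weighted Dependence with Centered Exponentials}
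\label{sec:results}

\subsection{A finite-sample bound}

For $\bt\in\bbR^q$ and $\kappa_q=\pi^{(q+1)/2}/\Gamma((q+1)/2)$, define
\[
\omega_q(\bt)=\frac1{\kappa_q\|\bt\|^{q+1}},\qquad
\rho_q(\bt)=\frac1{\kappa_q(1+\|\bt\|^2)^{(q+1)/2}}.
\]
The function $\rho_q$ is the standard Cauchy probability density on $\bbR^q$, and $\rho_q\leq\omega_q$. The only fact we take from the theory of distance covariance is the classical integral \citep[Lemma 1]{szekely2007}
\begin{equation}\label{eqn:cosine}
\int_{\bbR^q}\{1-\cos(\bt\trans\bz)\}\,\omega_q(\bt)\dd\bt=\|\bz\|,\qquad\bz\in\bbR^q.
\end{equation}
Apart from the value of $\kappa_q$, it follows by rotating and rescaling $\bt$.

Consider the centered exponentials $\xi_j(\bt)=e^{i\bt\trans\bX_j}-\varphi^n_\bX(\bt)$ and $\eta_j(s)=e^{isA_j}-\varphi^n_A(s)$, and their weighted averages
\[
\alpha_\bw(\bt)=\frac1n\sum_jw_j\xi_j(\bt),\quad
\beta_\bw(s)=\frac1n\sum_jw_j\eta_j(s),\quad
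\gamma_\bw(\bt,s)=\frac1n\sum_jw_j\xi_j(\bt)\eta_j(s).
\]
Averaging the product $(\xi_j+\varphi^n_\bX)(\eta_j+\varphi^n_A)$ with weights $\bw\in\calW_n$ gives
\begin{equation}\label{eqn:split}
\varphi^n_{\bX,A,\bw}-\varphi^n_\bX\varphi^n_A=\gamma_\bw+\varphi^n_A\,\alpha_\bw+\varphi^n_\bX\,\beta_\bw.
\end{equation}
The criterion measures the three averages on the right.

\begin{lem}\label{lem:representation}
For every $\bw\in\calW_n$,
\[
\calD(\bw)=\iint|\gamma_\bw|^2\omega_p(\bt)\omega_1(s)\dd\bt\dd s+\int|\alpha_\bw|^2\omega_p(\bt)\dd\bt+\int|\beta_\bw|^2\omega_1(s)\dd s.
\]
\end{lem}

It therefore controls the left side of \eqref{eqn:split}. Put $\rho(\bt,s)=\rho_p(\bt)\rho_1(s)$, and write $\|\psi\|_\rho^2=\iint|\psi|^2\rho\dd\bt\dd s$.

\begin{lem}\label{lem:bound}
For every $\bw\in\calW_n$, we have $\|\varphi^n_{\bX,A,\bw}-\varphi^n_\bX\varphi^n_A\|_\rho^2\leq3\calD(\bw)$.
\end{lem}

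\begin{remark}\label{rem:infinite}
Theorem 3.2 of HGC asserts this inequality with $\omega_p\omega_1$ in place of $\rho$. That version fails for every $\bw\neq(1,\dots,1)$. Indeed, the $A_j$ are almost surely distinct, so $F^n_{A,\bw}\neq F^n_A$, and $\beta_\bw(s_0)\neq0$ for some $s_0$. The left side of \eqref{eqn:split} is continuous and equals $\beta_\bw(s_0)$ at $(\mathbf{0},s_0)$. Since $\omega_p$ is not integrable near $\mathbf{0}$, the integral against $\omega_p\omega_1$ is infinite, while $\calD(\bw)$ is finite.
\end{remark}

\subsection{Asymptotic independence}

To show that the minimum in \eqref{eqn:weights} is small, it suffices to exhibit one good feasible point. Let $w_j^*=w^*(\bX_j,A_j)$, which is almost surely positive, and let $\widetilde\bw_n\in\calW_n$ have entries $\widetilde w_{nj}=nw_j^*/\sum_{k\leq n}w_k^*$.

\begin{lem}\label{lem:oracle}
If $\bbE\|\bX\|<\infty$ and $\bbE|A|<\infty$, then $\calD(\widetilde\bw_n)\to0$ and $n^{-2}\sum_j\widetilde w_{nj}^2\to0$ almost surely.
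\end{lem}

The proof bounds $\alpha$, $\beta$, and $\gamma$ \emph{before} squaring them. A first moment makes these averages vanish linearly at the singularities, uniformly in $n$, and their squares then vanish fast enough to be integrable. We can now state the theorem.

\begin{thm}\label{thm:main}
Suppose that $\bbE\|\bX\|<\infty$ and $\bbE|A|<\infty$. With probability one, for every $\lambda\geq0$ and every sequence of minimizers $\widehat\bw_n$ in \eqref{eqn:weights},
\[
\lim_{n\to\infty}F^n_{\bX,A,\widehat\bw_n}(\bx,a)=F_\bX(\bx)F_A(a)
\]
at all continuity points of the limit. On the same event, $F^n_{\bX,\widehat\bw_n}\to F_\bX$ and $F^n_{A,\widehat\bw_n}\to F_A$ at all continuity points of $F_\bX$ and $F_A$, respectively.
\end{thm}

This contains Theorem 3.4 of HGC for both the DCOWs and the PDCOWs. For the PDCOWs, HGC also assume $\bbE[w^*(\bX,A)^2]<\infty$, which is not needed here.

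\begin{remark}
The proof uses optimality only to obtain $\calD(\widehat\bw_n)\to0$. The conclusion therefore holds for feasible weights that solve \eqref{eqn:weights} up to an error in the objective that tends to zero. It also holds when the three terms of $\calD$ are multiplied by fixed positive constants, as in the dimension adjustment of HGC, because each term is nonnegative.
\end{remark}

\section{Discussion}
\label{sec:discussion}

The proof uses two features of the weight function $\omega_q$. It integrates $\min(1,\|\bt\|^2)$, so the true weights make the criterion small. It dominates the Cauchy density, so a small criterion forces weak convergence. Neither step requires the density ratio to be bounded or smooth. The one mixed moment that arises, $\bbE[w^*(\bX,A)\|\bX\||A|]$, factors into first moments by \eqref{eqn:change}.

Theorem \ref{thm:main} concerns the weighted distribution, and thus weighted averages of fixed bounded continuous functions. Kernel estimators of the dose-response function involve outcomes and a bandwidth that shrinks with $n$. The separate statements of HGC about those estimators, their Theorems 3.5--3.7, are neither used nor reproved here.

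\section*{Appendix: Technical Proofs}

\begin{proof}[Proof of Lemma \ref{lem:representation}]
Let $m(\bt)=\min(1,\|\bt\|)$ in any dimension. In polar coordinates, $\int m^2\omega_q$ is a constant multiple of $\int_0^\infty\min(1,r^2)r^{-2}\dd r$, so it is finite. Since $\xi_k(\bt)=n^{-1}\sum_\ell(e^{i\bt\trans\bX_k}-e^{i\bt\trans\bX_\ell})$ and $|e^{iu}-e^{iv}|\leq\min(2,|u-v|)$, we have
\begin{equation}\label{eqn:envelope}
|\xi_k(\bt)|\leq(2+\bar c_{k\cdot})\,m(\bt),\qquad\text{and likewise}\qquad|\eta_k(s)|\leq(2+\bar d_{k\cdot})\,m(s).
\end{equation}
In particular, the integrals below converge absolutely.

The matrix with entries $\xi_k(\bt)\overline{\xi_\ell(\bt)}$ is the double centering of the matrix with entries $e^{i\bt\trans(\bX_k-\bX_\ell)}$. Its imaginary part is odd in $\bt$. As centering removes constants, its real part is the double centering of $\cos\{\bt\trans(\bX_k-\bX_\ell)\}-1$. The same reasoning applies to $\eta$, so \eqref{eqn:cosine} gives
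\[
\int\xi_k\overline{\xi_\ell}\,\omega_p\dd\bt=-C_{k\ell},\qquad
\int\eta_k\overline{\eta_\ell}\,\omega_1\dd s=-D_{k\ell}.
\]
Multiply each of these two identities, and also their product, by $w_kw_\ell/n^2$, and sum over $k$ and $\ell$. The left sides become the three integrals in the lemma, and the right sides add up to \eqref{eqn:quadratic}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bound}]
Characteristic functions have modulus at most one, so \eqref{eqn:split} gives
\[
|\varphi^n_{\bX,A,\bw}(\bt,s)-\varphi^n_\bX(\bt)\varphi^n_A(s)|^2\leq3\left\{|\gamma_\bw(\bt,s)|^2+|\alpha_\bw(\bt)|^2+|\beta_\bw(s)|^2\right\}.
\]
Integrate against $\rho_p(\bt)\rho_1(s)$. In each of the last two terms, the density of the absent variable integrates to one. Bound each remaining $\rho_q$ by $\omega_q$, and apply Lemma \ref{lem:representation}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:oracle}]
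Write $\alpha_n,\beta_n,\gamma_n$ for the three averages at $\bw=\widetilde\bw_n$. By \eqref{eqn:change} and the strong law, $n^{-1}\sum_jw_j^*\to1$ almost surely. For the same reasons, at each fixed $(\bt,s)$ we have almost surely
\begin{equation}\label{eqn:pointwise}
\varphi^n_\bX(\bt)\to\varphi_\bX(\bt),\qquad
\varphi^n_A(s)\to\varphi_A(s),\qquad
\varphi^n_{\bX,A,\widetilde\bw_n}(\bt,s)\to\varphi_\bX(\bt)\varphi_A(s).
\end{equation}
Applying this at $(\bt,0)$ and $(\mathbf{0},s)$ gives $\alpha_n(\bt)\to0$ and $\beta_n(s)\to0$, and then $\gamma_n(\bt,s)\to0$ by \eqref{eqn:split}. By Fubini's theorem, with probability one all these limits hold for Lebesgue almost every $(\bt,s)$.

We next find an envelope. Let $G_j=(1+\|\bX_j\|)(1+|A_j|)$. By \eqref{eqn:change},
\[
\bbE[w_j^*G_j]=(1+\bbE\|\bX\|)(1+\bbE|A|)<\infty.
\]
By the strong law, almost every sample path therefore has a finite constant $M\geq2$ such that
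\[
\frac1n\sum_{j=1}^n(2+\|\bX_j\|+|A_j|)\leq M\quad\text{and}\quad\frac1n\sum_{j=1}^n\widetilde w_{nj}G_j\leq M\qquad\text{for all }n.
\]
The triangle inequality gives $2+\bar c_{j\cdot}\leq M+\|\bX_j\|\leq M(1+\|\bX_j\|)$, and similarly $2+\bar d_{j\cdot}\leq M(1+|A_j|)$. Thus \eqref{eqn:envelope} yields, for all $n$,
\[
|\alpha_n(\bt)|\leq M^2m(\bt),\qquad|\beta_n(s)|\leq M^2m(s),\qquad|\gamma_n(\bt,s)|\leq M^3m(\bt)m(s).
\]
Since $\int m^2\omega_q<\infty$, dominated convergence applies along the path to each integral in Lemma \ref{lem:representation}. Hence $\calD(\widetilde\bw_n)\to0$.

Finally, convergence of $n^{-1}\sum_jw_j^*$ forces $w_n^*/n\to0$, and so $\max_{j\leq n}w_j^*/n\to0$. Therefore
\[
\frac1{n^2}\sum_{j=1}^n\widetilde w_{nj}^2\leq\frac1n\max_{j\leq n}\widetilde w_{nj}=\frac{\max_{j\leq n}w_j^*}{\sum_{k\leq n}w_k^*}\to0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
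Fix a sample path on which the conclusions of Lemma \ref{lem:oracle} hold and \eqref{eqn:pointwise} holds for almost every $(\bt,s)$. Such paths form an event of probability one, which does not depend on $\lambda$ or on the choice of minimizers. Since $\widetilde\bw_n$ is feasible and the penalty is nonnegative,
\[
\calD(\widehat\bw_n)\leq\calD(\widetilde\bw_n)+\frac\lambda{n^2}\sum_j\widetilde w_{nj}^2\to0.
\]
Put $\Delta_n=\varphi^n_{\bX,A,\widehat\bw_n}-\varphi_\bX\varphi_A$. By Lemma \ref{lem:bound},
\[
\|\Delta_n\|_\rho\leq\sqrt{3\calD(\widehat\bw_n)}+\|\varphi^n_\bX\varphi^n_A-\varphi_\bX\varphi_A\|_\rho\to0,
\]
where the last norm tends to zero by \eqref{eqn:pointwise} and bounded convergence.

Let $g$ be a smooth, compactly supported function on $\bbR^{p+1}$. By Fourier inversion, $g(\bx,a)=\iint e^{i\bt\trans\bx+isa}h(\bt,s)\dd\bt\dd s$ for a Schwartz function $h$. As $1/\rho$ grows polynomially, $|h|\leq K\rho$ for some constant $K$. Since $\rho$ is a probability density,
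\[
\left|\int g\dd\big[F^n_{\bX,A,\widehat\bw_n}-F_\bX F_A\big]\right|=\left|\iint h\,\Delta_n\dd\bt\dd s\right|\leq K\|\Delta_n\|_\rho\to0.
\]
Both $F^n_{\bX,A,\widehat\bw_n}$ and $F_\bX F_A$ are probability distributions, so convergence for all such $g$ is weak convergence. The marginals converge weakly as well, because coordinate projections are continuous. Weak convergence implies convergence of distribution functions at every continuity point of the limit, which gives all three assertions.
\end{proof}

\end{document}
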